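# Finding a good partition for maximum-entropy sampling: a logarithmic ratio that is tight for submodular functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integer programming bound of Lee and Williams for maximum-entropy sampling depends on a partition of the $n$ variables, and they left open the complexity of choosing it. Suppose that blocks have at most $b$ elements. For a given sample size, we show that the best partition can be found by matchings when $b=2$. For each $b\ge3$, the least gap between bound and optimum cannot be approximated within any factor unless P = NP. Our main result concerns the largest gap over all sample sizes, which is the total correlation between the blocks. A randomized algorithm minimizes this gap within an expected factor $O(\log b)$ in expected time $n^{O(b)}$. The algorithm works for every submodular function, and in that generality the order of its ratio is optimal: for every large fixed $b$, approximation within some constant times $\log b$ is NP-hard, even for matroid rank functions. For covariance matrices we prove a weaker lower bound, a power of $\log b$, for algorithms with this running time, assuming that NP has no randomized quasi-polynomial algorithms.

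**Key words.** maximum-entropy sampling – Fischer's inequality – submodular function – partition – total correlation – matching – randomized rounding – hardness of approximation

## Introduction

Maximum-entropy sampling asks which $s$ of $n$ jointly Gaussian variables should be observed. Let $C$ be their positive definite covariance matrix, indexed by $N=\{1,\dots,n\}$. Put $h(S):=\ln\det C[S,S]$, with $h(\emptyset)=0$. The problem is to calculate
$$z_s:=\max\{h(S): S\subset N,\ |S|=s\}.$$
It is NP-hard, and exact methods rely on upper bounds within branch-and-bound [15].

Building on [13], Lee and Williams [18] obtained such a bound from any partition $\mathcal N=(N_1,\dots,N_p)$ of $N$. The value of their integer program is
$$g_s(\mathcal N)=\max_{|S|=s}\ \sum_{i=1}^p h(S\cap N_i),$$
and dynamic programming calculates it when the blocks are small. They chose $\mathcal N$ by local search and left open the complexity of finding the best partition, even for blocks of at most two elements. Later work replaced partitions by masks, again optimized locally [2, 4], or turned to convex relaxations (see [6]).

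Call a partition into blocks of at most $b$ elements a *$b$-partition*. We show that the best $b$-partition for a single $s$ is easy to find when $b=2$, and that its gap is inapproximable when $b\ge3$. This leads us to the *uniform gap*
$$\Gamma_h(\mathcal N):=\sum_{i=1}^p h(N_i)-h(N).$$
It equals $\max_s(g_s(\mathcal N)-z_s)$, and it bounds the gap at every node of a branch-and-bound tree. Let $\Gamma_b^*$ be its minimum over $b$-partitions.

Our main result is an $O(\log b)$-approximation for $\Gamma^*_b$, with no dependence of the ratio on $n$ or on the condition number of $C$. It uses only the submodularity of $h$, and we prove a matching lower bound for that class. Two things make the problem difficult. Subtracting $h(N)$ may cancel almost all of the sum. Also, $h$ need not be monotone, so removing overlaps from a good cover can ruin it.

Other choices of $h$ give other problems. For the entropy of discrete variables, $\Gamma_b^*$ is the least Kullback–Leibler divergence to a distribution with independent blocks of at most $b$ variables. If $h(S)$ is minus the number of hyperedges inside $S$, then $\Gamma_h$ counts the hyperedges that are cut.

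The closest published results are of two kinds. For graphs, E. Lee [17] gave $O(\log b)$-approximations for separation into components of size at most $b$ by deleting edges or vertices. Gupta et al. [11] obtained ratio 2 for edges in time $n^{b+O(1)}$. For general submodular functions, Chekuri and Ene [5] gave a 2-approximation for multiway partition, which has no size limits. Svitkina and Fleischer [25] showed that balanced cuts cannot be approximated within $o(\sqrt{n/\ln n})$ with polynomially many queries.

We borrow several tools. The relaxation is of Sherali–Adams type [24], the bound on the sizes of balls is as in [17], and the last rounding step adapts Kleinberg and Tardos [14]. The analysis uses the potential of Hart and Mas-Colell [12], a form of which is used for set covering in [10]. Lemma 2 uses random halves as in [8]. Lemma 3 is in the spirit of Razborov's bound on submodular complexity measures [23].

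In Section 1, we collect basic facts about the uniform gap. In Section 2, we treat a single value of $s$. In Section 3, we describe the algorithm, and in Section 4, we analyze it. In Section 5, we prove the lower bounds.

## 1. The uniform gap of a partition

All submodular functions below vanish on $\emptyset$. The function $\ln\det C[S,S]$ is submodular, by the Hadamard–Fischer inequality.

Let $f$ be submodular on $V\subset N$, and write $f(A\mid Z):=f(A\cup Z)-f(Z)$. If $Z\subset Z'$, then $f(A\mid Z)-f(A\mid Z')$ is nonnegative and nondecreasing in $A\subset V\setminus Z'$.

The *greedy vector* $m(v):=f(\{v\}\mid\{u\in V:u<v\})$ satisfies $m(S)\le f(S)$, with equality at $S=V$. Hence, if nonnegative weights $\nu(D)$ cover each element of $V$ with total weight $\rho$, then
$$\sum_D\nu(D)f(D)\ge\rho f(V).\tag{1}$$
This is Shearer's inequality (see [21]).

A *fractional partition* is a vector $\alpha\ge0$, indexed by the nonempty subsets of $N$, with $\sum_{B\ni v}\alpha_B=1$ for all $v$. Define
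$$\Gamma_f(\alpha):=\sum_B\alpha_Bf(B\cap V)-f(V)\ \ge0 .$$
Partitions are the 0/1 case. Subtracting a modular function from $f$ does not change $\Gamma_f$.

For an ordered partition $\pi=(Q_1,Q_2,\dots)$ of $V$, write $Q_{<i}:=\bigcup_{j<i}Q_j$. Let $f_i:=f(\,\cdot\mid Q_{<i})$ on $Q_i$, and let $f^\pi(S):=\sum_if_i(S\cap Q_i)$. Then $f^\pi$ is submodular and $f^\pi\le f$, with equality at $V$. Therefore
$$\sum_i\Gamma_{f_i}(\alpha)=\Gamma_{f^\pi}(\alpha)\le\Gamma_f(\alpha).\tag{2}$$
In particular, neither restricting $f$ to a subset nor conditioning it on a subset increases the gap.

The *cut function* $\partial f(S):=f(S)+f(V\setminus S)-f(V)$ is nonnegative, symmetric and submodular. So it is subadditive under both unions and intersections. By the convexity of the Lovász extension [19],
$$\|x\|:=\int_{-\infty}^{\infty}\partial f(\{v:x_v<t\})\,dt$$
is a seminorm on $\mathbb R^V$. If $X$ is a union of blocks of a partition $\mathcal N$, then subadditivity of $f$ on disjoint sets gives
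$$\partial f(X\cap V)\le\Gamma_f(\mathcal N).\tag{3}$$

**Proposition 1.** *For every partition $\mathcal N$, we have $\max_s(g_s(\mathcal N)-z_s)=\Gamma_h(\mathcal N)$. A set $S$ attaining $g_s(\mathcal N)$ satisfies $h(S)\ge g_s(\mathcal N)-\Gamma_h(\mathcal N)$. The gap remains at most $\Gamma_h(\mathcal N)$ after any indices are fixed in or out of the solution.*

*Proof.* By (2), $\sum_ih(S\cap N_i)-h(S)\le\Gamma_h(\mathcal N)$, with equality at $S=N$. Fixing indices out restricts $h$, and fixing them in conditions $h$. □

## 2. The best partition for a single value of $s$

In this section $h(S)=\ln\det C[S,S]$.

**Proposition 2.** *For $1\le s\le n$, a 2-partition minimizing $g_s$ can be found by solving $O(n^2)$ maximum-weight matching problems.*

*Proof.* Put $a_i:=h(\{i\})$ and $a_{ij}:=h(\{i,j\})-\max\{a_i,a_j\}$. Fischer's inequality gives $a_{ij}\le\min\{a_i,a_j\}$.

As elements are taken from a block $\{i,j\}$, its best value increases first by $\max\{a_i,a_j\}$ and then by $a_{ij}$. These increments are nonincreasing, so $g_s(\mathcal N)$ is the sum of the $s$ greatest increments over all blocks. That sum is the minimum over $t$ of
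$$st+\sum_{i\in N}(a_i-t)_+-\sum_{\{i,j\}\in\mathcal N}\Big[(\min\{a_i,a_j\}-t)_+-(a_{ij}-t)_+\Big],$$
and the minimum is attained at one of the numbers $a_i$, $a_{ij}$. For each such $t$, minimizing over $\mathcal N$ is a matching problem. □

**Proposition 3.** *Fix $b\ge3$. Minimizing $g_s$ over $b$-partitions is NP-hard. Unless P = NP, no polynomial algorithm finds a $b$-partition whose gap $g_s(\mathcal N)-z_s$ is within any finite factor of the least gap.*

*Proof.* It is NP-complete to decide whether a $b$-partite graph with classes of equal size $m$ can be partitioned into $b$-cliques. For $b=3$, apply the reduction to Partition into Triangles in [9] to three-dimensional matching, which yields such a graph. For larger $b$, add classes joined to all other vertices.

Let the graph have $s=bm$ vertices and adjacency matrix $A$. Let $C$ be block diagonal with blocks $I_s+A/s$ and $I_s/(1+s^{-3})$. Put $t:=\ln(1+s^{-3})$.

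A vertex set $S$ has $h(S)=0$ if it is stable, and $h(S)\le\ln(1-s^{-2})<-st$ otherwise. Let $a(U)$ be the stability number of the graph on the vertices in $U$. Then
$$z_s=t\,(a(N)-s),\qquad g_s(\mathcal N)=t\Big(\sum_ia(N_i)-s\Big).$$
We always have $\sum_ia(N_i)\ge m$, with equality exactly when $\mathcal N$ induces a partition into $b$-cliques. If such a partition exists, then $a(N)=m$. In that case the least gap is zero, and every $b$-partition with zero gap exhibits the cliques. □

## 3. A linear program and its rounding

Now let $h$ be any submodular function on $N$, and let $b\ge2$. Our linear program has a variable $\alpha_B\ge0$ for each $B$ with $1\le|B|\le b$. For each $U\subset N$ with $|U|\le4b$, it also has a probability distribution $\mu_U$ on the partitions of $U$. The program is
$$\begin{aligned}\min\ &\sum_B\alpha_Bh(B)-h(N)\\ \text{subject to }\ &\Pr\nolimits_{\mu_U}[S\text{ is a block}]=\sum_{B:\,B\cap U=S}\alpha_B,&&\text{for }\emptyset\ne S\subset U;\\ &\mu_U\text{ induces }\mu_{U'}\text{ on }U',&&\text{for }U'\subset U.\end{aligned}$$
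Its size is $n^{O(b)}$. Fix an optimal solution. Then $\alpha$ is a fractional partition. Every $b$-partition gives a feasible solution, so $\Gamma_h(\alpha)\le\Gamma_b^*$.

The separation probability $d(u,v):=1-\sum_{B\ni u,v}\alpha_B$ is a pseudometric. Let $N(u,r):=\{v:d(u,v)\le r\}$. Since $\sum_v(1-d(u,v))\le b$, we have $|N(u,r)|\le b/(1-r)$ for $r<1$.

**Lemma 1.** *Let $f$ be submodular on $V$, where $|V|\le b$.*

*(a) If $V\subset U$ and $R$ is a union of blocks, chosen in any way, of a partition drawn from $\mu_U$, then $\mathbb E\,\partial f(R\cap V)\le\Gamma_f(\alpha)$.*

*(b) For every $u\in N$, $\int_0^1\partial f(N(u,r)\cap V)\,dr\le\Gamma_f(\alpha)$.*

*Proof.* The expected gap of the random partition is $\Gamma_f(\alpha)$, so (3) gives (a). The integral in (b) is $\|d(u,\cdot)\|$. On $V$, the vector $d(u,\cdot)$ is the expected indicator of the complement of the block of $u$ under $\mu_{V\cup\{u\}}$. So (b) follows from (a) by convexity. □

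A *random cut* of $U$ is obtained by drawing a partition from $\mu_U$ and taking the union of some of its blocks, each chosen independently with probability $1/2$. A *$\lambda$-sample* consists of independent random cuts, whose number is Poisson with mean $\lambda$. Its *cells* are the classes of elements that no cut separates. Two elements $u,v$ share a cell with probability $e^{-\lambda d(u,v)/2}$. Put
$$L:=24\ln(4b^4).$$

**Stage 1.** Repeat the following trial until every element is placed in a *piece*.

- Draw $u\in N$ and $r\in[1/6,1/3]$ uniformly, and draw an $L$-sample on $N(u,1/3)$.
- Let $D$ be the intersection of $N(u,r)$ with the cell of $u$.
- If $u$ is the least element of $D$, *accept* $D$. Its unplaced elements form a new piece with *center* $u$.

Write $u(v)$ for the center of the piece of $v$. Thus $d(v,u(v))\le1/3$.

**Stage 2.** Repeat the following until every element is assigned to a block.

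- Draw $B$ with probability proportional to $\alpha_B$, and draw $\eta\in[0,1]$ uniformly.
- Let $D:=\{v\in B:\ u(v)\in B,\ \ 2\eta\,(1-d(v,u(v)))\le1\}$.
- The unassigned elements of $D$, if there are any, form a new block.

The output $\mathcal A$ is a $b$-partition.

**Theorem 1.** *For every $b\ge2$ and every submodular function $h$ given by a value oracle,*
$$\mathbb E\,\Gamma_h(\mathcal A)\le O(\log b)\,\Gamma_b^*,$$
*with an absolute implied constant. Apart from solving the linear program, the algorithm takes $n^{O(b)}$ expected arithmetic operations and random draws.*

For a rational covariance matrix, polynomial precision in the logarithms suffices. Indeed, $\Gamma_b^*=0$ exactly when the components of the support graph of $C$ form a $b$-partition. Otherwise $e^{\Gamma_b^*}>1$ is a rational number of polynomial length. Proposition 1 then gives, for every $s$, a sample and an upper bound whose values differ by at most $\Gamma_h(\mathcal A)$.

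## 4. Analysis of the rounding

We run both stages in continuous time. In Stage 1, trials at each $u$ arrive at rate 1. In Stage 2, each $B$ arrives at rate $\alpha_B$.

The variable $\eta$ makes each element belong to $D$ at rate exactly $1/2$ in Stage 2. So a set of at most $b$ elements retains an unassigned element for expected time at most
$$\tau:=\int_0^\infty\min\{1,be^{-t/2}\}\,dt=2+2\ln b.$$

We use the Mecke formula [16] repeatedly. It says that the expected sum, over the points of a Poisson process, of a function of the point and the remaining process equals the integral of the expectation of that function against the intensity.

The first lemma separates the cost into a covering cost and costs that are local to the blocks of an optimal partition.

**Lemma 2.** *Let $\pi=(N_1,\dots,N_p)$ be a partition of $N$. There are numbers $e_B\ge0$ such that $h(S)\le h^\pi(S)+e_B$ for all $S\subset B$, and*
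$$\sum_B\alpha_Be_B\le3\Gamma_h(\alpha)+2\Gamma_h(\pi).$$

*Proof.* Let $X$ contain each $N_i$ independently with probability $1/2$. Fix $B$. For $S\subset B$, put
$$\tilde h(S):=\sum_i\mathbb E\,h(S\cap N_i\mid X\cap B\cap N_{<i}),\qquad\kappa_B:=2\,\mathbb E\,h(X\cap B)-h(B)\ge0.$$
Telescoping along $\pi$ gives $\tilde h(B)=2\,\mathbb E\,h(X\cap B)=h(B)+\kappa_B$.

Now telescope $h(S\cup(X\cap B))$ along $\pi$, and reduce the $i$th conditioning set to $X\cap B\cap N_{<i}$. This gives
$$\mathbb E\,h(S\cup(X\cap B))\le\tfrac12\tilde h(B)+\tfrac12\tilde h(S).$$
The same holds for the complement of $X$. Since
$$h(S)+h(B)\le h(S\cup(X\cap B))+h(S\cup(B\setminus X)),$$
we get $h(S)\le\tilde h(S)+\kappa_B$. The difference $\tilde h(S)-h^\pi(S)$ is nondecreasing in $S$, so we may take
$$e_B:=2\kappa_B+h(B)-h^\pi(B).$$

By (2), $\sum_B\alpha_Bh(X\cap B)\le h(X)+\Gamma_h(\alpha)$. With (3), this gives
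$$\sum_B\alpha_B\kappa_B\le\mathbb E\,\partial h(X)+\Gamma_h(\alpha)\le\Gamma_h(\pi)+\Gamma_h(\alpha).$$
Finally, $\sum_B\alpha_B(h(B)-h^\pi(B))=\Gamma_h(\alpha)-\Gamma_{h^\pi}(\alpha)\le\Gamma_h(\alpha)$. □

For the next three lemmas, fix a nonempty $V$ with $|V|\le b$ and a submodular $f$ on $V$. Subtracting the greedy vector, we assume that $f\ge0$ and $f(V)=0$. Put
$$c:=\Gamma_f(\alpha),\qquad\varphi:=\partial f\ \ge f.$$

Let $\nu$ give weights to the nonempty subsets of $V$, covering each element with positive weight. Let each $S$ arrive at rate $\nu(S)$, and let $Y_t$ be the union of the arrivals up to time $t$. Define
$$J(\nu):=\int_0^\infty\mathbb E\,\varphi(Y_t)\,\frac{dt}{t}.$$
Let $\nu_\lambda(S)$ be the probability that $S$ is a cell of a $\lambda$-sample on $V$. These weights cover each element with total weight 1.

**Lemma 3.** $J(\nu_\lambda)\le2\lambda c$.

*Proof.* At $\lambda=0$ the only cell is $V$, so $J(\nu_0)=0$.

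The derivative of $\mathbb E\,\varphi(Y_t)$ with respect to $\nu(S)$ is $t\,\mathbb E\,\varphi(S\mid Y_t)$. At $\nu=\nu_\lambda$ we have $\Pr[Y_t\ne V]\le be^{-t}$, so we may differentiate under the integral. As $\lambda$ increases, each cell $S$ is replaced at rate 1 by $S\cap R$ and $S\setminus R$, where $R$ is a random cut of $V$. Hence
$$\frac{d}{d\lambda}J(\nu_\lambda)=\mathbb E_R\int_0^\infty\sum_S\nu_\lambda(S)\,\mathbb E\big[\varphi(S\cap R\mid Y_t)+\varphi(S\setminus R\mid Y_t)-\varphi(S\mid Y_t)\big]\,dt .$$

Let $\pi$ be the ordered partition of $V$ into the successive increments of $Y_t$. By the Mecke formula, for fixed $R$ the integral equals
$$\mathbb E\big[\varphi^\pi(R)+\varphi^\pi(V\setminus R)-\varphi(V)\big]\le2\varphi(R).$$
Lemma 1(a) gives $\mathbb E\,\varphi(R)\le c$. □

Let $\mathcal Q$ be the partition that the pieces induce on $V$. Let $X_q$ contain each member of $\mathcal Q$ independently with probability $q$. For fixed $\mathcal Q$ and $W\subset V$, define the potential
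$$\Phi(W):=\int_0^1\mathbb E\,f(W\cap X_q)\,\frac{dq}{q}.$$
It is nonnegative and submodular in $W$.

**Lemma 4.** *In expectation over Stage 1, $\Phi(V)\le30(L+6)c$.*

*Proof.* Let $\nu(S)$ be the rate of accepted sets $D$ with $D\cap V=S\ne\emptyset$. We compare $\nu$ with $\nu_L$, then bound $J(\nu)$, and then pass to $\Phi$.

*Comparison of the rates.* Consider the sets $S$ with least element $v$. Only trials at points $u\in N(v,1/3)$ contribute to their rates. For each such $u$, the ball $N(u,1/3)$ lies in $U_v:=V\cup N(v,2/3)$, and $|U_v|\le4b$. So we can calculate all of these rates from one $L$-sample on $U_v$.

Call this sample *good* if the cell $Z$ of $v$ lies in $N(v,1/12)$. It is bad with probability at most $4be^{-L/24}=b^{-3}$. If it is good, then a trial at $u$ has $v\in D$ exactly when $u\in Z$, and in that case $D=Z$. Exactly one such $u$ accepts.

Let $\nu^0(S)$ be the probability that the sample is good and $Z\cap V=S$. We have shown that $\nu^0\le\nu$ and $\nu^0\le\nu_L$, and that both differences come only from bad samples. In particular, $\nu_L-\nu^0$ has total weight at most $b^{-2}$. So $\nu$ covers each element at rate at least $1/2$.

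If the cuts of the sample are $R_1,R_2,\dots$, then subadditivity gives
$$\varphi(D\cap V)\le\sum_j\varphi(R_j\cap V)+\varphi(N(u,r)\cap V).$$
By Lemma 1, the right side has expectation at most $(L+6)c$.

Its expectation on the bad event is at most $b^{-3}(L+6)c$. For the last term, this holds because $r$ is independent of the sample. For the sum, it follows from the Mecke formula, because a bad sample stays bad when a cut is removed. There are at most $2b^2$ pairs $(v,u)$, so
$$\sum_S\nu(S)\varphi(S)\le2b^2(L+6)c,\qquad\sum_S(\nu-\nu^0)(S)\,\varphi(S)\le\frac{2(L+6)c}{b}.\tag{4}$$

*The bound on $J(\nu)$.* Let $Y_t$, $Y^0_t$ and $Y^L_t$ be the unions for $\nu$, $\nu^0$ and $\nu_L$. With probability at least $e^{-t/b^2}$, independently of $Y^0_t$, nothing arrives from $\nu_L-\nu^0$ by time $t$. Since $\varphi\ge0$, it follows that $\mathbb E\,\varphi(Y_t^0)\le e^{t/b^2}\,\mathbb E\,\varphi(Y^L_t)$. By subadditivity and (4),
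$$\mathbb E\,\varphi(Y_t)\le e^{t/b^2}\,\mathbb E\,\varphi(Y^L_t)+2t(L+6)c/b .$$

Also, $\varphi(Y_t)$ is zero when $Y_t=V$, and it is always at most the sum of $\varphi$ over the arrivals. The Mecke formula and (4) therefore give
$$\mathbb E\,\varphi(Y_t)\le t\cdot2b^2(L+6)c\cdot be^{-t/2}.$$
Use the first estimate for $t\le6\ln b$ and the second for larger $t$. With Lemma 3, we obtain
$$J(\nu)\le3J(\nu_L)+5(L+6)c+4(L+6)c\le15(L+6)c.$$

*The potential.* Let $T_v$ be the time at which $v$ enters $Y_t$, and let $T'$ be an independent copy of the vector $T$. Multiply the arrival times of the second process by $\theta>0$, and merge the two processes.

The merged process has rates proportional to $\nu$, so it generates a partition distributed as $\mathcal Q$. Each of its arrivals comes from the first process independently with probability $q=\theta/(1+\theta)$. Thus $\{v:T_v<\theta T'_v\}$ is distributed as $X_q$. Since $d\theta/\theta=dq/(q(1-q))$ and $0\le f\le\varphi$,
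$$\mathbb E\,\Phi(V)\le\int_0^1\mathbb E\,\varphi(X_q)\,\frac{dq}{q(1-q)}=\mathbb E\,\|\ln T-\ln T'\|\le2\,\mathbb E\,\|\ln T\|=2J(\nu).\qquad\square$$

**Lemma 5.** *For every outcome of Stage 1, the expectation of $\Gamma_f(\mathcal A)$ over Stage 2 is at most $2\Phi(V)+(7\tau+6)c$.*

*Proof.* Let $Q\in\mathcal Q$ come from a piece with center $u$. Only the sets $B\ni u$ affect $Q$, and they arrive at total rate 1. Let $D_Q$ be the random set $D\cap Q$ at such an arrival. Each element of $Q$ belongs to $D_Q$ with probability $1/2$.

*One piece.* Let $f'$ be submodular on a set $Q'\subset Q$. We claim that
$$\mathbb E\,\partial f'(D_Q\cap Q')\le3\Gamma_{f'}(\alpha).$$
Indeed, $D_Q\cap Q'$ is the intersection of two sets. The first is $B\cap Q'$, which is distributed as the trace on $Q'$ of the block of $u$ under $\mu_{Q'\cup\{u\}}$. It contributes at most $\Gamma_{f'}(\alpha)$, by Lemma 1(a). The second is all of $Q'$ if $\eta\le1/2$. Otherwise it is the complement of an open ball about $u$ of radius $r=1-1/(2\eta)$. Since $d\eta\le2\,dr$, it contributes at most $2\Gamma_{f'}(\alpha)$, by Lemma 1(b).

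Now use the identity $f'(Q'\setminus S)-f'(Q')=\partial f'(S)-f'(S)$ together with (1). This gives
$$\mathbb E\,[f'(Q'\setminus D_Q)-f'(Q')]\le3\Gamma_{f'}(\alpha)-\tfrac12f'(Q').\tag{5}$$
The same argument gives (5) with $Q\setminus D_Q$ in place of $D_Q$.

*All pieces.* Fix $W\subset V$. For $S\subset W\cap Q$,
$$\Phi((W\setminus Q)\cup S)-\Phi(W\setminus Q)=\int_0^1\mathbb E\,f\big(S\mid(W\cap X_q)\setminus Q\big)\,dq=:f_Q(S).$$
Order $\mathcal Q$ by independent uniform numbers in $[0,1]$. Then $f_Q(S)$ is the expected value of $f(S\mid Z)$, where $Z$ is the part of $W$ that precedes $Q$. By telescoping and by (2),
$$\sum_Qf_Q(W\cap Q)=f(W),\qquad\sum_Q\Gamma_{f_Q}(\alpha)\le c.$$
Summing (5) with $f'=f_Q$ gives
$$\sum_Q\mathbb E\,[\Phi(W\setminus D_Q)-\Phi(W)]\le3c\cdot\mathbf 1[W\ne\emptyset]-\tfrac12f(W).\tag{6}$$
Again, the same holds with $Q\setminus D_Q$ in place of $D_Q$.

One arrival may affect several members of $\mathcal Q$. But $\Phi$ is submodular, so for every set $D$,
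$$\Phi(W\setminus D)-\Phi(W)\le\sum_Q[\Phi(W\setminus(D\cap Q))-\Phi(W)].\tag{7}$$
Thus the right side of (6) bounds the expected rate of change of $\Phi(W)$ when the sets $D$ of Stage 2 are removed from $W$.

*The cost of the blocks.* Let $U$ consist of $V$ and the centers of its elements, so $|U|\le2b$. Independently of Stage 2, draw a partition $\mathcal M$ from $\mu_U$ and a uniform $\eta\in[0,1]$. Let $F$ be the set of $v\in V$ that share a block of $\mathcal M$ with $u(v)$ and satisfy $2\eta(1-d(v,u(v)))\le1$.

Each $F\cap Q$ is distributed as $D_Q$. Apply (7) with $W=V$ and $D=V\setminus F$, and then the second form of (6). This gives $\mathbb E\,\Phi(F)\le\Phi(V)+3c$.

Let $W_t$ be the set of elements of $V$ that are unassigned at time $t$. Integrate the rate bound along the process $F\cap W_t$. Since $\Phi\ge0$, we get
$$\tfrac12\int_0^\infty\mathbb E\,f(F\cap W_t)\,dt\le\Phi(V)+3c+3c\tau.\tag{8}$$

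The set $D\cap V$ depends only on $B\cap U$ and $\eta$. By the constraints of the linear program, given $W_t$, the sum $\sum_{A\in\mathcal A}f(A\cap V)$ accumulates at expected rate
$$\mathbb E\sum_{S\in\mathcal M}f(S\cap F\cap W_t)\le\mathbb E\,f(F\cap W_t)+c\cdot\mathbf 1[W_t\ne\emptyset].$$
The inequality holds because restriction does not increase the gap of $\mathcal M$, whose expectation is $c$. Integrate over $t$, use (8), and recall that $f(V)=0$. □

*Proof of Theorem 1.* Let $\pi=(N_1,\dots,N_p)$ be an optimal $b$-partition, and let $h_i:=h(\,\cdot\mid N_{<i})$ on $N_i$. Each $A\in\mathcal A$ lies in the set $B(A)$ whose arrival created it. By Lemma 2,
$$\Gamma_h(\mathcal A)\le\sum_i\Gamma_{h_i}(\mathcal A)+\sum_{A\in\mathcal A}e_{B(A)}.$$

A set $B$ creates at most $\alpha_B\tau$ blocks in expectation. So the last sum has expectation at most $5\tau\Gamma_b^*$. By Lemmas 4 and 5, applied to each $h_i$, and by (2), the first sum has expectation at most
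$$\big(60(L+6)+7\tau+6\big)\sum_i\Gamma_{h_i}(\alpha)\le O(\log b)\,\Gamma_h(\alpha)\le O(\log b)\,\Gamma_b^*.$$

In each stage, draws arrive at total rate at most $n$, and each element is covered at rate at least $1/2$. So each stage makes $O(n\log n)$ draws in expectation. □

## 5. Lower bounds

We use the following consequence of the PCP theorem and parallel repetition [22] (see [7]). There is a constant $\kappa$ such that, for each integer $G\ge2$, a 3SAT formula of size $m$ can be transformed in time $m^{O(\log G)}$ into a *label cover* instance. The instance consists of:

- a regular bipartite multigraph with $n_0$ vertices and degree at most $\sigma:=G^\kappa$;
- label sets $\Sigma,\Sigma'$ for its two sides, each of size at most $\sigma$;
- a map $\psi_e:\Sigma\to\Sigma'$ for each edge $e$.

Labels $a,a'$ on the ends of $e$ *satisfy* $e$ if $\psi_e(a)=a'$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $1/(256G^2)$ of them.

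Following Lund and Yannakakis [20], let $H$ be the hypergraph whose vertices are the pairs (vertex, label). For each edge $e=(w,w')$ and each $K\subset\Sigma'$, it has the hyperedge
$$H(e,K):=\{(w,a):\psi_e(a)\in K\}\cup\{(w',a'):a'\notin K\}.$$
A satisfying labeling gives a vertex cover of $H$ of size $n_0$. Put $\epsilon:=2^{-32G-1}$.

**Lemma 6.** *Suppose that the formula is unsatisfiable. Give the vertices $y$ of $H$ values $x_y\in[0,1]$ with sum at most $Gn_0$. Then, for at least half of the edges $e$, the average over $K$ of $\prod_{y\in H(e,K)}(1-x_y)$ is at least $\epsilon$. In particular, every vertex cover of $H$ has more than $Gn_0$ elements.*

*Proof.* For at least $3/4$ of the edges, the values at the two ends sum to at most $8G$. Label each $w$ at random in proportion to the values $x_{(w,a)}$. If such an edge has $\sum_ax_{(w,a)}x_{(w',\psi_e(a))}>1/4$, then it is satisfied with probability at least $1/(64G^2)$. So at most $1/4$ of all edges are of this last kind.

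Consider one of the remaining edges, which make up at least half of all edges. Select each $y$ independently with probability $x_y$. With probability at least $1/2$, at most $32G$ labels are selected at the two ends and no selected pair satisfies $e$. In that case a uniform $K$ makes $H(e,K)$ miss the selection with probability at least $2^{-32G}$. □

**Theorem 2.** *There is a constant $c_1>0$ such that, for every sufficiently large fixed $b$, it is NP-hard to approximate $\Gamma_b^*$ within a factor $c_1\ln b$. This holds for matroid rank functions that can be evaluated in polynomial time.*

*Proof.* Let $G$ be the integer part of a small constant times $\ln b$. Let $\Lambda$ be the greatest integer with $2\sigma\Lambda^4\le b$. For large $b$, we have $b\le4\sigma\Lambda^4$ and $\Lambda>40G\sigma/\epsilon$. Put
$$p:=\Lambda^4,\qquad\lambda:=\sigma\Lambda^2,\qquad r:=2\Lambda\lambda.$$

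*The set system.* We sparsify at random, as in [26]. For each vertex $y$ of $H$, create $p$ sets, called the *copies* of $y$. For each edge $e$, create $p^2$ elements. Each such element draws a uniform $K$ and joins one uniform copy of every $y\in H(e,K)$. We require three properties of the elements created for $e$:

1. Each set contains at most $2p$ of them.
2. Any two sets share at most $\Lambda^2$ of them.
3. If a family of sets misses a random element of $e$ with probability at least $\epsilon$, then it misses at least $\epsilon p^2/2$ of them.

By binomial tail bounds, the three failure probabilities are at most
$$2\sigma pe^{-p/3},\qquad(2\sigma p)^2/(\Lambda^2)!,\qquad2^{2\sigma p}e^{-\epsilon p^2/8}.$$
Their sum is less than 1 for large $b$. Since $b$ is fixed, suitable elements can be found by exhaustive search. Let $N$ be the set of all elements. Each set has at most $b$ elements, and any two sets share at most $\lambda$.

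*The matroid.* We use a variant of the construction of Balcan and Harvey [3]. The function $\phi(j):=rj-\lambda\binom j2$ is nondecreasing and at least $rj/2$ for $0\le j\le2\Lambda$. With $\mathcal F$ ranging over families of at most $\Lambda$ sets, define
$$h(A):=\min\Big\{\phi(\Lambda),\ \min_{\mathcal F}\big(\phi(|\mathcal F|)+|A\setminus\textstyle\bigcup\mathcal F|\big)\Big\}.$$
This function is integral, nondecreasing, at most $|A|$, and computable in polynomial time.

To check submodularity, take two sets $A,A'$. If either has value $\phi(\Lambda)$, the inequality follows from monotonicity. Otherwise, let $\mathcal F,\mathcal F'$ attain their values, and put $k:=|\mathcal F\setminus\mathcal F'|\cdot|\mathcal F'\setminus\mathcal F|$. Use $\mathcal F\cup\mathcal F'$ for $A\cup A'$, and $\mathcal F\cap\mathcal F'$ for $A\cap A'$.

The sum of the two $\phi$ terms falls by exactly $\lambda k$. The total number of uncovered elements rises by at most the number of elements that lie in both $\bigcup\mathcal F$ and $\bigcup\mathcal F'$ but not in $\bigcup(\mathcal F\cap\mathcal F')$. That number is at most $\lambda k$. If $\mathcal F\cup\mathcal F'$ has more than $\Lambda$ members, use instead $h(A\cup A')\le\phi(\Lambda)\le\phi(|\mathcal F\cup\mathcal F'|)$. So $h$ is a matroid rank function.

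*The gap.* If the formula is satisfiable, the $pn_0$ copies of a vertex cover of $H$ cover $N$. Every subset of one set has rank at most $r$, so $\Gamma_b^*\le rpn_0$.

Suppose that the formula is unsatisfiable, and that some $b$-partition has total rank $M\le Grpn_0/2$. Its blocks of rank $\phi(\Lambda)$ contain at most $2bM/(\Lambda r)$ elements. The families attaining the ranks of the other blocks have at most $2M/r\le Gpn_0$ sets in all. They miss at most $M$ elements of those blocks. So these sets miss at most
$$M\Big(1+\frac{2b}{\Lambda r}\Big)\le5G\sigma\Lambda^3pn_0$$
elements of $N$.

Now apply Lemma 6, with $x_y$ the fraction of the copies of $y$ that are used. There are at least $n_0/2$ edges, so by property 3 the sets miss at least $\epsilon p^2n_0/8=\epsilon\Lambda^4pn_0/8$ elements. This contradicts $\Lambda>40G\sigma/\epsilon$. Since $h(N)\le\Lambda r\le rp$, we conclude that $\Gamma_b^*\ge(G/2-1)rpn_0$. □

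So the order of the ratio in Theorem 1 is optimal unless NP ⊂ BPP. The matroids just constructed are not known to arise from covariance matrices. For those we give a different reduction, in which $b$ grows slowly with the instance.

**Theorem 3.** *There is a constant $c_2>0$ with the following property. Unless NP has bounded-error quasi-polynomial algorithms, no randomized algorithm with running time $(\text{input length})^{O(b)}$ approximates $\Gamma_b^*$ within a factor $(\ln b)^{c_2}$ for all large $b$. This holds for $h(S)=\ln\det C[S,S]$ with $C$ an integer positive definite matrix.*

*Proof.* Pad each hyperedge of $H$ with private vertices to size $k:=2\sigma$, where we take $G$ large enough that $k\ge6$. Padding does not change the size of a minimum cover. All degrees are at most $2^k$. Put
$$p:=2^{8k},\qquad\rho:=2^{-4k},\qquad\Delta:=2^kp^{k-1},\qquad\theta:=p^{k-1}/(k2^k).$$
Replace each vertex by $p$ copies and each hyperedge by all $p^k$ choices of copies. In the resulting hypergraph $H'$, any $j\ge1$ vertices lie in at most $2^kp^{k-j}$ common hyperedges.

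We need almost independent bits [1]. For any $\delta>0$, one can efficiently construct a sample space of size $O((j\log n'/\delta)^2)$ on $n'$ bits in which each pattern on any $i\le j$ bits has probability within $\delta$ of $2^{-i}$. Use $4k$ bits for each vertex of $H'$. This gives a list $\Omega$ of $\ell=2^{O(k^2)}\log^2|V(H')|$ vertex subsets. Any $j\le2k$ given vertices lie together in a fraction of the list between $\rho^j/2$ and $2\rho^j$.

For a set $A$ of hyperedges, let $P(A)$ be the fraction of $\omega\in\Omega$ that contain a member of $A$. Let $M$ be the minimum of $\sum_AP(A)$ over partitions of the hyperedges into parts of size at most $\Delta$.

*Bounds on $M$.* If the formula is satisfiable, group the hyperedges by the copies of a cover of $H$. This gives $M\le2\rho pn_0$.

For a lower bound, let $1\le|A'|\le\Delta$. Let $d'$ be the maximum, over $e\in A'$, of the sum of the $A'$-degrees of the vertices of $e$. The number of members of $A'$ inside a uniform $\omega$ has mean at least $|A'|\rho^k/2$. Separating the pairs of hyperedges that share zero, one, or more vertices, its second moment is at most
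$$2|A'|\rho^{2k-1}\big(\rho\Delta+d'+4^kp^{k-2}/\rho\big)\le2|A'|\rho^{2k-1}(2\theta+d').$$
By the Cauchy–Schwarz inequality,
$$P(A')\ge\frac{\rho|A'|}{8(2\theta+d')}.\tag{9}$$

In a part $A$, call a vertex *heavy* if its degree is at least $\theta$. The number $z$ of heavy vertices is at most $k\Delta/\theta\le1/(64\rho)$. The hyperedges $A'\subset A$ through one heavy vertex have $d'\le|A'|+\theta$, so $P(A')\ge\rho/32$ by (9). Bonferroni's inequality gives
$$P(A)\ge z\rho/32-z^2\rho^2\ge z\rho/64.$$
The hyperedges $A''\subset A$ with no heavy vertex have $d'\le k\theta$. So (9) also gives $P(A)\ge\rho p\,(2/p)^k|A''|/16$.

Consider an optimal partition. Take every vertex of $H$ that has at least half of its copies heavy in some part. There are at most $128M/(\rho p)$ of these. Each hyperedge of $H$ that they miss has at least $(p/2)^k$ copies with no heavy vertex, so they miss at most $16M/(\rho p)$ hyperedges. Hence $H$ has a cover of size at most $144M/(\rho p)$. If the formula is unsatisfiable, Lemma 6 gives $M>G\rho pn_0/144$.

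*The covariance matrix.* Let $\gamma$ be the number of hyperedges of $H'$, and put $T:=\gamma^{2\ell\gamma+2}$. Take independent standard normal variables $Y_e$, $Z_\omega$ and $\xi_{e,\omega}$. For each hyperedge $e$, form a *cluster* of $\ell+1$ variables
$$X_{e,0}:=TY_e,\qquad X_{e,\omega}:=TY_e+\xi_{e,\omega}+\gamma\,\mathbf 1[e\subset\omega]\,Z_\omega\quad(\omega\in\Omega).$$
Their covariance matrix $C$ is integral and positive definite. Put $b:=\Delta(\ell+1)$.

The union of the clusters of a set $A$ of hyperedges has log-determinant
$$2|A|\ln T+\sum_\omega\ln\big(1+\gamma^2|\{e\in A:e\subset\omega\}|\big).$$
Each nonzero term of the sum lies between $2\ln\gamma$ and $4\ln\gamma$. So a partition that keeps all clusters whole has gap at most $4\gamma\ell\ln\gamma$.

A partition that splits a cluster separates some $X_{e,\omega}$ from $X_{e,0}$. By (2), its gap is at least $\ln(T^2/(1+\gamma^2))$, which is larger. Hence optimal partitions keep clusters whole, and
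$$(2M-4)\,\ell\ln\gamma\le\Gamma_b^*\le4M\ell\ln\gamma .$$
The satisfiable and unsatisfiable cases therefore differ by a factor $\Omega(G)$.

Choose $G$ to be a fixed small power of $\ln\ln m$, so that $k^2\le\ln\ln m$. Then $b=(\ln m)^{O(1)}$, and $C$ has encoding length $m^{O(\log G)}$. The factor $\Omega(G)$ exceeds a fixed power of $\ln b$. An algorithm as in the statement would thus decide 3SAT in randomized quasi-polynomial time. □

Two questions remain. We have not determined whether the best ratio for covariance matrices is $\log b$ or a smaller power of it. We have also made no computational experiments, and the linear program of Section 3 would have to be reduced considerably for practical use.

## References

1. N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures and Algorithms*, 3:289–304, 1992.
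2. K. M. Anstreicher and J. Lee. A masked spectral bound for maximum-entropy sampling. In *mODa 7*, pages 1–12. Physica, 2004.
3. M.-F. Balcan and N. J. A. Harvey. Submodular functions: learnability, structure, and optimization. *SIAM Journal on Computing*, 47:703–754, 2018.
4. S. Burer and J. Lee. Solving maximum-entropy sampling problems using factored masks. *Mathematical Programming*, 109:263–281, 2007.
5. C. Chekuri and A. Ene. Approximation algorithms for submodular multiway partition. In *FOCS*, 2011. arXiv:1105.2048.
6. M. Fampa and J. Lee. Recent advances in maximum-entropy sampling. arXiv:2507.05066, 2025.
7. U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45:634–652, 1998.
8. U. Feige, V. S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40:1133–1153, 2011.
9. M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
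10. A. Gupta, E. Lee, and J. Li. A local search-based approach for set covering. In *SOSA*, 2023.
11. A. Gupta, E. Lee, J. Li, P. Manurangsi, and M. Włodarczyk. Losing treewidth by separating subsets. In *SODA*, 2019. arXiv:1804.01366.
12. S. Hart and A. Mas-Colell. Potential, value, and consistency. *Econometrica*, 57:589–614, 1989.
13. A. Hoffman, J. Lee, and J. Williams. New upper bounds for maximum-entropy sampling. In *mODa 6*, pages 143–153, 2001.
14. J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM*, 49:616–639, 2002.
15. C.-W. Ko, J. Lee, and M. Queyranne. An exact algorithm for maximum entropy sampling. *Operations Research*, 43:684–691, 1995.
16. G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
17. E. Lee. Partitioning a graph into small pieces with applications to path transversal. In *SODA*, 2017. arXiv:1607.05122.
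18. J. Lee and J. Williams. A linear integer programming bound for maximum-entropy sampling. *Mathematical Programming, Series B*, 94:247–256, 2003.
19. L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.
20. C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 41:960–981, 1994.
21. M. Madiman and P. Tetali. Information inequalities for joint distributions, with interpretations and applications. *IEEE Transactions on Information Theory*, 56:2699–2713, 2010.
22. R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27:763–803, 1998.
23. A. A. Razborov. On submodular complexity measures. In *Boolean Function Complexity*, pages 76–83. Cambridge University Press, 1992.
24. H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3:411–430, 1990.
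25. Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40:1715–1737, 2011.
26. L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *STOC*, pages 453–461, 2001.
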